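# A One-Derivative Proof of Convergence for Randomized Sharpness-Aware Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized Sharpness-Aware Training (RST) lets a coin toss decide, at every iteration, between a gradient step and a sharpness-aware step. Its convergence theorem, due to Zhao, Zhang and Hu, bounds the smallest squared gradient norm by a decaying term plus a floor set by the coin probabilities. Existing routes to this bound first establish the descent lemma and then complete a square. We prove it directly from the Lipschitz assumption by checking the sign of one derivative. The proof takes three displayed formulas and needs no integration, completion of squares or conditional expectation. It keeps the original constants, removes the restriction on the perturbation radius, and gives a bound for every outcome of the coins. The same calculation covers the linear rate under the Polyak–Łojasiewicz condition and the general scheme G-RST.

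## 1 Introduction

Sharpness-aware minimization (SAM) [1] updates the weights of a model with a gradient taken at a nearby point in the ascent direction. Locating that point costs a gradient evaluation of its own. To lower this cost, Zhao, Zhang and Hu [2] introduced RST, which takes the SAM step at iteration $t$ only with probability $p_t$. Their main theorem [2, Theorem 1] says that, on a smooth and possibly nonconvex loss, RST obeys the usual bound for gradient descent up to a term proportional to a weighted average of the $p_t$.

The proof in [2] starts from the descent lemma, which is the quadratic upper bound for a smooth function. It then completes a square, averages over the two values of the coin, and cancels a random normalizing factor. A shorter proof can be assembled from the literature on inexact gradients. The shortest we know applies Lemma 1 of Adly and Le [3] at each iteration and sums. That route still needs the descent lemma and the completed square.

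We replace both by one observation: a certain scalar function does not increase along the step, and its two endpoint values are already the two sides of the required inequality.

Our contributions are as follows.

1. We give a complete proof of the RST convergence theorem from the definition of smoothness. The whole proof is Appendix A.1.
2. We obtain the theorem without the hypothesis $\sqrt{p_t}\rho\le 1/\beta$ and without independence of the coins. We also show that an expectation omitted from the printed statement is necessary, and that the floor in our bound has the optimal constant.
3. We derive the other convergence results of [2], with a necessary correction to one hypothesis, and a bound for G-RST.

### 1.1 Other Related Works

The one-step inequality that we reach is known. Friedlander and Schmidt [4, proof of Lemma 2.1] obtain it for learning rate $1/\beta$. Versions for smaller rates are used by Ajalloeian and Stich [5] for biased gradients, by Li et al. [6] for variance reduction, and in [2, 3] for SAM. Khanh et al. [7] develop the view of SAM as an inexact gradient method. Si and Yun [8] treat the case $p_t=1$ with learning rate $1/\beta$, and show that a floor of order $\rho^2\beta^2$ is unavoidable. Jiang et al. [9] allow an arbitrary switching sequence and state their bound through the realized fraction of SAM steps. They use minibatches and a perturbation parameter that shrinks with the horizon.

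Our derivative estimate is the classical one behind the descent lemma [10] and the convexity of $\frac\beta2\|\cdot\|^2-L$ (see, for example, [11]). What we add is the choice of the function to differentiate, which makes the intermediate steps unnecessary.

## 2 Method

### 2.1 Overview of RST

Throughout, $L:\mathbb R^d\to\mathbb R$ is differentiable, $L_*=\inf L$ is finite, and for some $\beta>0$,

$$\|\nabla L(x)-\nabla L(y)\|\le\beta\|x-y\|\qquad\text{for all }x,y.\tag{1}$$

Fix an initial point $\theta_0$, a radius $\rho>0$, learning rates $\alpha_t$ and probabilities $p_t$. Let $X_t\in\{0,1\}$ be random with $\mathbb E X_t=p_t$. RST is the iteration

$$g_t=\nabla L(\theta_t),\qquad v_t=\nabla L(\theta_t+X_t\epsilon_t),\qquad \theta_{t+1}=\theta_t-\alpha_tv_t,\tag{2}$$

where $\epsilon_t=\rho g_t/\|g_t\|$, with $\epsilon_t=0$ if $g_t=0$. As in the analysis of [2], gradients are exact.

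Sums, products and minima over $t$ run from $0$ to $T-1$, where $T\ge1$. Every random quantity below takes finitely many values, so all expectations exist.

### 2.2 A Monotone Function Along the Step

Consider a step from $\theta$ to $\theta-\alpha v$, where $v$ is any vector and $0\le\alpha\le1/\beta$. Put $g=\nabla L(\theta)$ and

$$\varphi(s)=2L(\theta-s\alpha v)-\alpha\|g-sv\|^2,\qquad 0\le s\le 1.\tag{3}$$

One differentiation, carried out in Appendix A.1, shows that $\varphi'\le0$. The statement $\varphi(1)\le\varphi(0)$ reads

$$2L(\theta-\alpha v)-\alpha\|g-v\|^2\;\le\;2L(\theta)-\alpha\|g\|^2.\tag{4}$$

Each term is in the form in which it will be used. The losses telescope, $\|g\|^2$ is the quantity to be bounded, and $\|g-v\|^2$ is the price of taking a SAM step.

### 2.3 Understanding the Function from the Plain Gradient Step

For $\alpha>0$, let $m=\theta-\alpha g$ be the point that gradient descent would reach. Then $\varphi$ is the restriction to the step of

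$$y\mapsto 2L(y)-\|y-m\|^2/\alpha .$$

Centering the quadratic at $m$ cancels the gradient of the loss at $\theta$. The condition $\alpha\le1/\beta$ makes the quadratic bend at least as much as the loss. So this function is largest at $\theta$, whichever direction the optimizer takes. This explains why the two kinds of RST step need no separate treatment.

### 2.4 Convergence Analysis of RST

**Theorem 1.** *Suppose that $0\le\alpha_t\le1/\beta$ and $\sum_t\alpha_t>0$. For every outcome of the coins,*

$$\sum_t\alpha_t\|\nabla L(\theta_t)\|^2\le 2\big(L(\theta_0)-L_*\big)+\rho^2\beta^2\sum_t\alpha_tX_t.\tag{5}$$

*Consequently,*

$$\mathbb E\min_t\|\nabla L(\theta_t)\|^2\le\min_t\mathbb E\|\nabla L(\theta_t)\|^2\le\frac{2(L(\theta_0)-L_*)}{\sum_t\alpha_t}+\Xi,\qquad \Xi=\frac{\sum_t\alpha_tp_t\rho^2\beta^2}{\sum_t\alpha_t}.\tag{6}$$

The proof is in Appendix A.1. The right side of (6) is exactly that of [2, Theorem 1]. The left side is printed there without an expectation, although the proof averages over the coins. Read as a claim about every run, the printed inequality is false (Appendix B.1). Inequality (6) covers both placements of the expectation, and (5) is the version valid for every run.

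**Corollary 1.** *Let $p_t=p$. Suppose that $\alpha_t=C/\beta$ with $0<C\le1$, or that $\alpha_t=\frac C\beta\big(1+\cos\frac{t\pi}T\big)$ with $0<C\le\frac12$. Then*

$$\min_t\mathbb E\|\nabla L(\theta_t)\|^2\le\frac{2\beta(L(\theta_0)-L_*)}{CT}+p\rho^2\beta^2.$$

**Corollary 2.** *Let $p_t=p$, $T\ge2$ and $\alpha_t=C/(t+1)$ with $0<C\le1/\beta$. Then*

$$\min_t\mathbb E\|\nabla L(\theta_t)\|^2\le\frac{2(L(\theta_0)-L_*)}{C\log T}+p\rho^2\beta^2.$$

These are the two corollaries of [2]. The ranges of $C$ express $\alpha_t\le1/\beta$, and the schedule $C/t$ is shifted so that it is defined at $t=0$.

For the linear rate we follow the appendix of [2] and write the perturbation in (2) as $\epsilon_t=\rho_tg_t$. Here $\rho_t\ge0$ may be any function of $X_0,\dots,X_{t-1}$. Put $\Delta_t=L(\theta_t)-L_*$.

**Theorem 2.** *Suppose that $\frac12\|\nabla L(\theta_t)\|^2\ge\varrho\Delta_t$ at all iterates, where $\varrho>0$, and that $\Delta_0>0$. Let the coins be independent, $0\le\alpha_t\le1/\beta$ and $\sqrt{p_t}\rho_t\le1/\beta$. Then*

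$$\mathbb E[\Delta_{t+1}\mid X_0,\dots,X_{t-1}]\le q_t\Delta_t,\qquad q_t=1-\alpha_t\varrho\,(1-p_t\rho_t^2\beta^2).\tag{7}$$

*In particular, if the $\rho_t$ are deterministic, then $\mathbb E\Delta_T/\Delta_0\le\prod_tq_t$.*

The proof is in Appendix A.2. The product is that of [2, Theorem 2], whose hypothesis is printed with $\rho$ in place of $\rho_t$. Appendix B.2 shows that the subscript is needed.

## 3 Comparison with Earlier Proofs

### 3.1 Baselines

We compare with the proof in [2] and with the shorter route through [3, Lemma 1]. RST is not considered in [3], but that lemma allows any perturbed point and so applies to (2).

Written out from (1), the shorter route first proves the descent lemma:

$$L(\theta-\alpha v)-L(\theta)+\alpha\langle g,v\rangle=\alpha\int_0^1\langle g-\nabla L(\theta-s\alpha v),v\rangle\,ds\le\alpha\int_0^1 s\alpha\beta\|v\|^2ds=\frac{\beta\alpha^2}2\|v\|^2 .$$

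It then removes the inner product by completing a square:

$$-\alpha\langle g,v\rangle+\frac{\beta\alpha^2}2\|v\|^2=-\frac\alpha2\|g\|^2+\frac\alpha2\|g-v\|^2-\frac\alpha2(1-\alpha\beta)\|v\|^2 .$$

Finally it combines the two formulas and discards the last term, arriving at (4). Our proof keeps only the estimate of the integrand and the inequality $\alpha\beta\le1$.

### 3.2 Summary

| Ingredient | Proof in [2] | Route through [3] | Appendix A.1 |
|---|---|---|---|
| Lipschitz bound along the step and along the perturbation | yes | yes | yes |
| Calculus step | descent lemma | descent lemma | sign of a derivative |
| Completing a square | yes | yes | no |
| Averaging over the coin within each step | yes | no | no |
| Introducing and cancelling a random multiplier $\rho_t$ | yes | no | no |

The earlier proofs are already elementary, so the saving is small in absolute terms. Our derivation of (4) from the Lipschitz assumption is about as long as the derivation in [3] after the descent lemma has been granted.

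## 4 General Framework for RST

The general scheme G-RST of [2] replaces the SAM step by a gradient-norm-regularized step with coefficient $\gamma\ge0$. With the normalized perturbation $\epsilon_t$ of Section 2.1, its direction is

$$v_t=g_t+X_t\,\frac\gamma\rho\,\big(\nabla L(\theta_t+\epsilon_t)-g_t\big).$$

By (1), $\|g_t-v_t\|\le\gamma\beta X_t$. The proof of Theorem 1 uses the direction only through such a bound. Hence (5) and (6) hold for G-RST with $\gamma$ in place of $\rho$.

For a constant probability $p>0$ and effective penalty $\gamma_{\rm rst}=p\gamma$, the floor in the bound is $\beta^2\gamma_{\rm rst}^2/p$.

## 5 Conclusion

The convergence theorem for RST follows from the monotonicity of the single function (3). Summing its endpoint inequality bounds every run, and the coin probabilities enter only at the end, through linearity of expectation. The same inequality gives the linear rate and the bound for G-RST. Like the theorems of [2], these results concern exact gradients and do not address minibatch noise.

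## A Proof of Theorem 1 & 2

### A.1 Proof of Theorem 1

Take any $\theta,v\in\mathbb R^d$ and $0\le\alpha\le1/\beta$. Put $g=\nabla L(\theta)$ and $\varphi(s)=2L(\theta-s\alpha v)-\alpha\|g-sv\|^2$. For $s\ge0$, Cauchy–Schwarz and (1) give

$$\varphi'(s)=2\alpha\Big(\langle g-\nabla L(\theta-s\alpha v),\,v\rangle-s\|v\|^2\Big)\le2\alpha s\,(\alpha\beta-1)\|v\|^2\le0 .$$

Hence $\varphi(1)\le\varphi(0)$, which is (4). At step $t$ of RST, (1) gives $\|g_t-v_t\|\le\rho\beta X_t$, so

$$\alpha_t\|g_t\|^2\le2L(\theta_t)-2L(\theta_{t+1})+\alpha_t\rho^2\beta^2X_t .$$

Summing over $t$ and using $L(\theta_T)\ge L_*$ gives (5). Taking expectations in (5),

$$\Big(\sum_t\alpha_t\Big)\min_t\mathbb E\|g_t\|^2\le\sum_t\alpha_t\mathbb E\|g_t\|^2\le2\big(L(\theta_0)-L_*\big)+\rho^2\beta^2\sum_t\alpha_tp_t .$$

Since $\mathbb E\min\le\min\mathbb E$, this proves (6). ∎

### A.2 Proof of Theorem 2

Now (1) gives $\|g_t-v_t\|\le\beta\rho_tX_t\|g_t\|$, so (4) yields

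$$\Delta_{t+1}\le\Delta_t-\frac{\alpha_t}2\big(1-X_t\rho_t^2\beta^2\big)\|g_t\|^2 .$$

The quantities $\Delta_t$, $g_t$ and $\rho_t$ are determined by the earlier coins. Conditioning on those coins therefore replaces $X_t$ by $p_t$ on the right. Since $1-p_t\rho_t^2\beta^2\ge0$ and $\frac12\|g_t\|^2\ge\varrho\Delta_t$, we obtain (7).

To iterate (7) we need $q_t\ge0$. Inequality (4) at $\theta_0$, with $v=g_0$ and $\alpha=1/\beta$, gives $\|g_0\|^2\le2\beta\Delta_0$. As $\|g_0\|^2\ge2\varrho\Delta_0$ and $\Delta_0>0$, we have $\varrho\le\beta$. Thus $q_t\ge1-\alpha_t\varrho\ge0$. For deterministic $\rho_t$, (7) gives $\mathbb E\Delta_{t+1}\le q_t\mathbb E\Delta_t$, and induction finishes the proof. ∎

### A.3 Proof of Corollary 1 & 2

In each case $\Xi=p\rho^2\beta^2$, so it suffices to bound $\sum_t\alpha_t$ from below.

- For the constant schedule, the sum is $CT/\beta$.
- For the cosine schedule, extend the formula to $t=T$, where $\alpha_T=0$. Since $\alpha_t+\alpha_{T-t}=2C/\beta$, the sum is $C(T+1)/\beta\ge CT/\beta$.
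- For the decaying schedule, the sum is $C(1+\frac12+\dots+\frac1T)\ge C\log T$. ∎

## B Additional Results

These examples justify the form of the statements. They are not used in the proofs.

### B.1 The Expectation in Theorem 1 Is Necessary

We use the known oscillation of SAM on a quadratic (see [3, Theorem 7]). Take $L(x)=x^2/2$, $\beta=\rho=\alpha_t=1$, $\theta_0=1$, $T=3$, and independent coins with $p_t=\frac12$. All hypotheses of [2, Theorem 1] hold.

With probability $\frac14$ we have $X_0=X_1=1$, and the iterates $\theta_0,\theta_1,\theta_2$ are $1,-1,1$. On this event $\min_t|L'(\theta_t)|^2=1$, while the right side of (6) is $\frac13+\frac12<1$.

### B.2 The Hypothesis of Theorem 2 Must Involve $\rho_t$

Take $L(x,y)=x^2/2+y^2/4$, for which $\beta=1$ and $\varrho=\frac12$. Let $T=1$, $\rho=\alpha_0=p_0=1$ and $\theta_0=(\frac12,0)$. Then $\sqrt{p_0}\rho\le1/\beta$, and the normalized perturbation has $\rho_0=\rho/\|g_0\|=2$.

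The step gives $\theta_1=(-1,0)$. Hence $\Delta_1/\Delta_0=4$, whereas $q_0=\frac52$.

### B.3 The Constant in $\Xi$ Is Optimal

Let $\beta=\rho=\alpha_t=1$ and $p_t=p\in(0,1]$. Take $L(x)=\lambda x^2/2$ with rational $\lambda\in(\frac12,1)$, and an irrational $\theta_0\in(2\lambda-1,1)$. Then

$$\theta_{t+1}=(1-\lambda)\theta_t-\lambda X_t\operatorname{sign}\theta_t .$$

By induction, every $\theta_t$ satisfies $|\theta_t|\le1$ and is irrational, hence nonzero. If $X_t=1$, then $|\theta_{t+1}|\ge\lambda-(1-\lambda)=2\lambda-1$. Therefore, for every $T$,

$$\min_t\mathbb E|L'(\theta_t)|^2\ge p\lambda^2(2\lambda-1)^2 .$$

Here $\Xi=p$, and the other term on the right of (6) tends to zero as $T\to\infty$. Letting $\lambda\to1$ shows that the bound on $\min_t\mathbb E\|\nabla L(\theta_t)\|^2$ fails if $\Xi$ is replaced by $c\,\Xi$ for any $c<1$.
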